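# The memory–delay trade-off in quickest quantum change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change from a state $\rho$ to a state $\sigma$ in a stream of quantum systems can be detected with a delay logarithmic in the mean false alarm time $\gamma$. The known optimal strategies use a memory that grows with $\gamma$, and we determine how far it can be reduced. We consider detectors that repeat one quantum instrument and keep everything they remember, including classical records and clocks, in a noiseless system of dimension $M$. For distinct finite-dimensional states with $D(\sigma\|\rho)<\infty$, the optimal delay is $\Theta\big(\kappa(\gamma^{1/\kappa}-1)\big)$ for all $M\ge1$ and $\gamma\ge2$, with constants that depend only on the two states. Here $\kappa=M$ if the states have the same support, and $\kappa=2M-1$ otherwise. For equal supports, one qubit therefore gives a delay of order $\sqrt\gamma$, while every classical memory of fixed size gives order $\gamma$. A logarithmic delay takes $\log_2\log\gamma+O(1)$ qubits. The same law holds for changes between quantum channels, with the Choi states in place of $\rho$ and $\sigma$.

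---

A device that monitors a data stream should react soon after its statistics change, and should stay silent for a long time if they do not. For independent classical samples, the CUSUM algorithm [1] meets both demands optimally: at mean false alarm time $\gamma$, its delay grows as $\log\gamma$ divided by a relative entropy [2,3]. It does so by carrying a running summary of the evidence from one sample to the next. The range of this summary increases with $\gamma$, so a device of fixed size cannot run the algorithm at every false alarm level.

Quantum change points were first studied for sequences of fixed length [4,5]. Fanizza, Hirche and Calsamiglia [6] solved the sequential problem to first order. They showed that the optimal delay is asymptotic to $\log\gamma/D(\sigma\|\rho)$, and that it is approached by QUSUM, which applies CUSUM to the outcomes of block measurements. Their result has been extended to infinite-dimensional systems [7] and to unknown post-change states [8]. None of these works limits the total memory of the detector.

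Finite memory has a long history in hypothesis testing. Hellman and Cover [9] proved that a time-invariant classical automaton testing two coins has an error floor, however long it runs. Aaronson and Drucker [10] found that their bound has no quantum analogue: a qubit used as an analog counter can be made sensitive to any given difference of biases. Kindler and O'Donnell [11] showed that one fixed quantum automaton still cannot separate a fair coin from all biased ones. These results do not say how quickly a memory of given dimension can respond to a change.

In this work we find the optimal delay, up to a constant factor, for every memory dimension and every false alarm time. A truncated oscillator driven by single-copy measurement outcomes attains it. A matching lower bound covers arbitrary coherent interactions between the memory and the incoming systems. For fixed dimension this gives the exact power of $\gamma$, which depends on the states only through their supports. The logarithmic scaling of [6] is the large-memory end of the same law.

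We begin with the model and the two main theorems, and then prove each in turn. After that we treat channels and list some open questions. Two lemmas and two consequences are proved in the Supplemental Material (SM).

## Setting and results

Let $\rho\neq\sigma$ be known states on $\mathbb C^d$. The source emits independent copies of $\rho$ at steps $n\le\nu$ and of $\sigma$ at steps $n>\nu$. We assume $\operatorname{supp}\sigma\subseteq\operatorname{supp}\rho$. Without this assumption, a memoryless test has bounded delay and no false alarms [6]. Logarithms are natural unless indicated.

A *detector of dimension $M$* consists of an initial state $X_0$ on $\mathbb C^M$ and one instrument, applied at every step to the new copy and the memory. The instrument either raises the alarm or returns a new memory state. The second branch is an arbitrary completely positive, trace-non-increasing map $\Phi$ from operators on $\mathbb C^d\otimes\mathbb C^M$ to operators on $\mathbb C^M$. We write $\Phi_\chi(X)=\Phi(\chi\otimes X)$.

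Ancillas and randomness within a step are free. Anything kept between steps, including a step counter, must be stored in $\mathbb C^M$. The detector may be designed for the given $\rho,\sigma$ and $\gamma$.

Let $T$ be the alarm time, and let $P_\nu$ and $\mathbb E_\nu$ refer to a change at $\nu$. The figures of merit are
$$
\bar T_{\rm FA}=\mathbb E_\infty[T],\qquad 
\bar\tau=\sup_{\nu}\mathbb E_\nu[T-\nu\mid T>\nu],\qquad 
\hat\tau=\sup_X\sum_{n\ge0}\operatorname{tr}\Phi_\sigma^n(X).
$$
The first supremum is over $\nu\geq 0$ with $P_\infty(T>\nu)>0$, and the second is over all memory states. Conditioning on earlier measurement outcomes only changes the memory state. Hence the worst-case delay $\bar\tau^\star$ of [2,6] satisfies $\bar\tau\le\bar\tau^\star\le\hat\tau$. We bound $\hat\tau$ from above and $\bar\tau$ from below, so the results hold for all three criteria.

Define
$$
\ell_\kappa(\gamma)=\kappa\big(\gamma^{1/\kappa}-1\big),\qquad
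\kappa=\begin{cases}M,&\operatorname{supp}\sigma=\operatorname{supp}\rho,\\ 2M-1,&\operatorname{supp}\sigma\subsetneq\operatorname{supp}\rho.\end{cases}
$$
As $\kappa$ increases, $\ell_\kappa(\gamma)$ decreases to $\log\gamma$. Fix $\lambda\ge1$ such that $\sigma\le\lambda\rho$ and, if the supports are equal, also $\rho\le\lambda\sigma$.

**Theorem 1 (Achievability).** *There is a constant $C$, depending only on $\rho$ and $\sigma$, such that for all $M\ge1$ and $\gamma\ge2$ some detector of dimension $M$ has $\bar T_{\rm FA}\ge\gamma$ and $\hat\tau\le C\,\ell_\kappa(\gamma)$.*

**Theorem 2 (Optimality).** *There is a constant $c>0$, depending only on $\lambda$, such that for all $M\ge1$ and $\gamma\ge2$ every detector of dimension $M$ with $\bar T_{\rm FA}\ge\gamma$ has $\bar\tau\ge c\,\ell_\kappa(\gamma)$.*

For comparison, call the memory *classical* if it is dephased in a fixed basis before and after every step. Such a detector may still perform any measurement on the new copy, chosen according to its memory.

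**Proposition 3.** *Consider detectors with a classical memory of $M$ states and $\bar T_{\rm FA}\ge\gamma\ge2$. If the supports are equal, then $\bar\tau\ge\lambda^{-(2M-1)}\gamma$. Otherwise the optimal delay is $\Theta(\ell_M(\gamma))$, with constants depending only on $\rho$ and $\sigma$.*

A detector that ignores the data achieves delay $\gamma$. For fixed $M$ and $\gamma\to\infty$, the optimal delays are therefore as follows.

| | Classical memory | Quantum memory |
|---|---|---|
| $\operatorname{supp}\sigma=\operatorname{supp}\rho$ | $\Theta(\gamma)$ | $\Theta(\gamma^{1/M})$ |
| $\operatorname{supp}\sigma\subsetneq\operatorname{supp}\rho$ | $\Theta(\gamma^{1/M})$ | $\Theta(\gamma^{1/(2M-1)})$ |

At the other end of the trade-off, we obtain the memory cost of the limit in [6].

**Corollary 4.** *Fix $K>1/D(\sigma\|\rho)$. As $\gamma\to\infty$, the least dimension of a detector with $\bar T_{\rm FA}\ge\gamma$ and $\bar\tau\le K\log\gamma$ is $\Theta(\log\gamma)$, with constants depending on $K,\rho,\sigma$.*

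The upper bound is attained by QUSUM with a rounded statistic. No quantum redesign of that algorithm can keep a logarithmic delay and save more than $O(1)$ qubits.

## Achievability

The detector adds up small displacements that have mean zero before the change, as the analog counter of [10] does. We use a truncated oscillator with weak damping. Before the change it can climb only by diffusion against the damping. After the change the displacements add coherently and carry it to the top level.

Put $k=M-1$. On the basis $|0\rangle,\dots,|k\rangle$ define
$$
a=\sum_{j=1}^k\sqrt j\,|j-1\rangle\langle j|,\qquad \Pi=|k\rangle\langle k|,\qquad\text{so that}\quad [a,a^\dagger]=\mathbb 1-M\Pi .
$$
For parameters $0<\delta\le1$ and $0<\varepsilon\le\delta/16$, set
$$
\theta=\frac{\varepsilon}{\sqrt M},\qquad g=\frac{\varepsilon\delta}{2M},\qquad 
\Delta=4\theta^2(aa^\dagger+a^\dagger a)+g\,a^\dagger a+\varepsilon\Pi .
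$$
Then $8\theta^2\le g$ and $0\le\Delta\le2\varepsilon\le1/8$. Given a sign $z=\pm1$, the *oscillator step* raises the alarm with effect $\varepsilon\Pi$. Otherwise it acts with the Kraus operators
$$
K_1=\tfrac12+2\theta z\,a^\dagger,\quad K_2=\tfrac12-2\theta z\,a,\quad K_3=\sqrt g\,a,\quad K_4=\sqrt{\tfrac12-\Delta}. \tag{1}
$$
This is an instrument, since $\sum_iK_i^\dagger K_i=\mathbb 1-\varepsilon\Pi$.

**Lemma 5.** *If the signs are i.i.d. with mean $\bar z$ and $|\bar z|\ge\delta$, the mean alarm time from any memory state is at most $14M/(\varepsilon\delta^2)$.*

The proof is in SM A. To bound false alarms we start from $X_0=|0\rangle\langle0|$ and use the implication
$$
P_\infty(T=n)\le\alpha\ \text{ for all }n\quad\Longrightarrow\quad \bar T_{\rm FA}\ge\sum_{n\ge0}(1-n\alpha)_+\ge\frac1{2\alpha}. \tag{2}
$$
We write $R=\sum_jr^j|j\rangle\langle j|$, with $r\in(0,1]$ chosen below. Note that $X_0\le R$.

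*Equal supports.* Choose a Hermitian $Z$ with $\|Z\|\le1$, $\operatorname{tr}\rho Z=0$ and $\delta:=\operatorname{tr}\sigma Z>0$. Measure each copy with the POVM $\{(\mathbb 1\pm Z)/2\}$ and use the outcome as $z$. Put $\varepsilon_0=\delta/16$.

Under $\rho$ the terms linear in $z$ average to zero. On diagonal states, $\Phi_\rho$ is then a birth–death chain. It moves from $j$ to $j+1$ with probability $4\theta^2(j+1)$, and back with probability $(4\theta^2+g)(j+1)$. Take
$$
r=\frac{4\theta^2}{4\theta^2+g}\le\frac{8\varepsilon}{\delta}.
$$
Detailed balance gives $\Phi_\rho(R)=R-\varepsilon r^k\Pi\le R$. Thus $\Phi_\rho^n(X_0)\le R$ for all $n$, and $P_\infty(T=n)\le\varepsilon r^{M-1}$. By (2), $\bar T_{\rm FA}\ge(\varepsilon_0/\varepsilon)^M$.

*Unequal supports.* Measure whether the new copy lies in $\operatorname{supp}\sigma$. If it does not, reset the memory to $|0\rangle$. This has some probability $w>0$ under $\rho$, and probability zero under $\sigma$. If it does, apply the oscillator step with $z=1$ and $\delta=1$, whose no-alarm branch we call $\Phi_+$.

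Put $\varepsilon_0=w/16$, and for $\varepsilon\le\varepsilon_0$ take $r=(\varepsilon/\varepsilon_0)^2$. The map $S\mapsto R^{-1/2}SR^{1/2}$ multiplies $a^\dagger$ by $r^{-1/2}$ and $a$ by $r^{1/2}$. Using $\|a\|\le\sqrt M$, we find
$$
\sum_i\|R^{-1/2}K_iR^{1/2}\|^2\le2\big(\tfrac12+2\varepsilon_0\big)^2+\tfrac{\varepsilon_0}2+\tfrac12\le1+w .
$$
Hence $\Phi_+(R)\le(1+w)R$. If $0\le X\le R/w$ and $\operatorname{tr}X\le1$, it follows that
$$
\Phi_\rho(X)\le wR+(1-w)(1+w)R/w=R/w .
$$
By induction, $P_\infty(T=n)\le\varepsilon r^{M-1}/w$. Now (2) gives $\bar T_{\rm FA}\ge(\varepsilon_0/\varepsilon)^{2M-1}$.

*Choice of parameters.* In both cases take $\varepsilon=\varepsilon_0\gamma^{-1/\kappa}$. Then $\bar T_{\rm FA}\ge\gamma$, and Lemma 5 gives
$$
\hat\tau\le\frac{14}{\varepsilon_0\delta^2}\,\kappa\gamma^{1/\kappa}. \tag{3}
$$
Let $M_0=\lceil\log\gamma\rceil\le2\log\gamma$. If $M\le M_0$, then $\kappa\le4\log\gamma$, so $\kappa\gamma^{1/\kappa}=\ell_\kappa(\gamma)+\kappa\le5\ell_\kappa(\gamma)$.

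If $M>M_0$, use only $M_0$ levels, and raise the alarm if the memory is found outside them. The corresponding value $\kappa_0$ lies between $\log\gamma$ and $4\log\gamma$. Therefore $\kappa_0\gamma^{1/\kappa_0}\le4e\log\gamma\le4e\,\ell_\kappa(\gamma)$. This proves Theorem 1. ∎

The first construction uses $\sigma$ only through the inequality $|\operatorname{tr}\sigma Z|\ge\delta$. For a finite family of post-change states different from $\rho$, a generic $Z$ with $\operatorname{tr}\rho Z=0$ has nonzero mean in all of them. A single detector then has delay $O(\ell_M(\gamma))$ for the whole family.

## Optimality

Fix a detector with $\bar T_{\rm FA}\ge\gamma$ and $\tau:=\bar\tau<\infty$, and note that $\tau\ge1$. We will prove
$$
\gamma\le C_1\Big(1+\frac{C_2\tau}{\kappa}\Big)^{\kappa}, \tag{4}
$$
where $C_1,C_2\ge2$ depend only on $\lambda$. Since $C_1^{1/\kappa}\le\min\{C_1,\,1+C_1/\kappa\}$, this gives $\ell_\kappa(\gamma)\le C_1(1+C_2)\tau$, which is Theorem 2.

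The idea is to order the memory space by how close each state is to a false alarm. After the change, probability must flow across every gap in this ordering, and a wide gap takes a long time to cross. Balancing the flow across cuts is also the basis of the Hellman–Cover bound [9]. Here the flow contains an interference term, which we have to control.

*An absorbing level.* Let $\mathcal H=\mathbb C^M\oplus\mathbb C|*\rangle$, where $|*\rangle$ records the alarm, and let $Q$ project onto $\mathbb C^M$. Define
$$
\Lambda_\chi(X)=\Phi_\chi(QXQ)+\big(\operatorname{tr}\chi\operatorname{tr}X-\operatorname{tr}\Phi_\chi(QXQ)\big)|*\rangle\langle*| .
$$
This map is linear in $\chi$, completely positive for $\chi\ge0$, and trace preserving when $\chi$ is a state. Let $V$ and $W$ be Stinespring isometries of $\Lambda_\sigma$ and $\Lambda_\rho$. Operators written to their left act trivially on the environment.

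We use the Hilbert–Schmidt norm $\|\cdot\|_2$ and inner product. Since $\|SV\xi\|_2^2=\operatorname{tr}[S^\dagger S\,\Lambda_\sigma(\xi\xi^\dagger)]$, all operators $S,\xi$ on $\mathcal H$ satisfy
$$
\|SV\xi\|_2^2\le\lambda\|SW\xi\|_2^2 . \tag{5}
$$
If the supports are equal, they also satisfy
$$
\|SW\xi\|_2^2\le\lambda\|SV\xi\|_2^2 . \tag{6}
$$

*The ordering.* Let $E_n$ be the effect on $\mathbb C^M$ for the first alarm to occur after exactly $n$ copies of $\rho$. Thus $E_{n+1}=\Phi_\rho^*(E_n)$. For $h\in\{1,1/\tau\}$, to be chosen later, put
$$
Y=\sum_{n\ge1}(1+h)^{-n}E_n+|*\rangle\langle*| .
$$
The eigenvalues of $Y$ on $\mathbb C^M$ lie in $[0,1)$, and
$$
Q\Lambda_\rho^*(Y)Q=(1+h)\,QYQ . \tag{7}
$$
If $\gamma\le2/h$, then $\gamma\le2\tau$ and (4) holds. We therefore assume $2/(h\gamma)<1$.

The operators $X_\nu=\Phi_\rho^\nu(X_0)$ satisfy
$$
\sum_{\nu\ge0}\operatorname{tr}X_\nu\ge\gamma,\qquad 
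\sum_{\nu\ge0}\operatorname{tr}X_\nu Y=\sum_{n\ge1}(1+h)^{-n}\sum_{\nu\ge0}P_\infty(T=\nu+n)\le\frac1h .
$$
So for some $\nu$ the state $X=X_\nu/\operatorname{tr}X_\nu$ has $\operatorname{tr}XY\le1/(h\gamma)$. We place the change at this $\nu$.

For $0\le s<1$, let $P_s$ be the spectral projector $\{Y>s\}$ and put $L_s=\mathbb 1-P_s$. Let $s_0$ be the largest eigenvalue of $Y$ not exceeding $2/(h\gamma)$. Markov's inequality shows that it exists and that
$$
\operatorname{tr}XL_s\ge\tfrac12\qquad(s_0\le s<1).
$$
List the distinct eigenvalues from $s_0$ upward as $s_0<\dots<s_p<s_{p+1}=1$, and write $I_i=[s_i,s_{i+1})$. The dimension enters the proof only through two facts: $p\le M-1$, and $p=M-1$ forces $s_0$ to be the smallest eigenvalue.

*The flow across a cut.* Let $\omega=\sum_{n\ge0}\Phi_\sigma^n(X)$ and $\xi=\omega^{1/2}$. Then
$$
\operatorname{tr}\omega=\mathbb E_\nu[T-\nu\mid T>\nu]\le\tau,\qquad \Lambda_\sigma(\omega)=\omega-X+|*\rangle\langle*| . \tag{8}
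$$
Define the step functions
$$
\begin{aligned}
u(s)&=\|P_sVL_s\xi\|_2^2, & v(s)&=\|L_sVP_s\xi\|_2^2, & m(s)&=\operatorname{tr}\omega L_sY,\\
A(s)&=\|Y^{1/2}P_sVL_s\xi\|_2^2,\quad & B(s)&=\|Y^{-1/2}P_sV\xi\|_2^2,\quad & \varphi(s)&=2\sqrt{A(s)B(s)},
\end{aligned}
$$
where the inverse is taken on the range of $P_s$. All of them are constant on each $I_i$. By (8), $B=1$ on $I_p$. Integrating in an eigenbasis of $Y$ gives
$$
\int_0^1B(s)\,ds\le\tau,\qquad\int_0^1\frac{m(s)}{s^2}\,ds\le\tau . \tag{9}
$$
Equations (5) and (7) give
$$
A(s)\le\lambda\|Y^{1/2}WL_s\xi\|_2^2\le2\lambda\,m(s). \tag{10}
$$

For any isometry $V$, operator $\xi$ and projector $P=\mathbb 1-L$,
$$
\|PV\xi\|_2^2-\|P\xi\|_2^2=2\operatorname{Re}\langle PV\xi,PVL\xi\rangle-\|PVL\xi\|_2^2-\|LVP\xi\|_2^2 . \tag{11}
$$
To check this, write $\|P\xi\|_2^2=\|PVP\xi\|_2^2+\|LVP\xi\|_2^2$ and expand $PVP\xi=PV\xi-PVL\xi$.

For $P=P_s$, the left side of (11) equals $\operatorname{tr}XL_s$ by (8). The Cauchy–Schwarz inequality with weights $Y^{\mp1/2}$ then yields
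$$
\operatorname{tr}XL_s+u(s)+v(s)\le\varphi(s). \tag{12}
$$
Together with (10), this shows that
$$
\varphi(s)\ge\tfrac12,\qquad B(s)\,m(s)\ge\frac1{32\lambda}\qquad(s_0\le s<1). \tag{13}
$$
In particular $m(s_0)>0$, so $s_0>0$.

*Unequal supports.* Take $h=1$. Put $t_i=s_{i+1}/s_i$ and $x_i=\int_{I_i}(B+m/s^2)\,ds$, so that $\sum_ix_i\le2\tau$ by (9). With $B$ and $m$ denoting their values on $I_i$, (13) gives
$$
x_i=(s_{i+1}-s_i)\Big(B+\frac m{s_is_{i+1}}\Big)\ge2\sqrt{Bm}\,\big(t_i^{1/2}-t_i^{-1/2}\big)\ge\frac{\sqrt{t_i}-1}{\sqrt{8\lambda}} .
$$
On the last interval $B=1$, so $m\ge1/(32\lambda)$ and $x_p\ge(t_p-1)/(32\lambda)$. Therefore
$$
\frac\gamma2\le\frac1{s_0}=\prod_{i=0}^pt_i\le(1+32\lambda x_p)\prod_{i<p}\big(1+\sqrt{8\lambda}\,x_i\big)^2\le\Big(1+\frac{64\lambda\tau}{2M-1}\Big)^{2M-1}.
$$
The last step is the arithmetic–geometric mean inequality, applied to the $2p+1\le2M-1$ factors padded with ones. This proves (4) for $\kappa=2M-1$.

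*Equal supports.* The squares in the last product are attained by the resetting detector, whose memory falls back quickly under $\rho$ but not under $\sigma$. For equal supports, (6) limits this asymmetry. The following lemma makes that precise.

**Lemma 6.** *Suppose the supports are equal, and take $h=1/\tau$. Let $G(y)=\int_0^y(1+\varphi(s))\,ds$. For $0<y<1$,*
$$
A(y)\le4\lambda^2\big(G(y)+y\,\varphi(y)\big).
$$

The proof is in SM B. For $y\ge s_0$, insert this bound in $\varphi^2=4AB$ and divide by $\varphi(y)\ge1/2$. Since $y\le G(y)$, we obtain $\varphi(y)\le48\lambda^2B(y)G(y)$, and hence
$$
1+\varphi(y)\le144\lambda^2B(y)G(y).
$$
Apply this at $y=s_i$, and put $b_i=\int_{I_i}B\,ds$. Because $\varphi$ and $B$ are constant on $I_i$,
$$
G(s_{i+1})\le G(s_i)\,(1+144\lambda^2b_i).
$$
Each gap now contributes one factor instead of two. Since $b_p\le1$ and $G(1)\ge1$,
$$
1\le145\lambda^2\,G(s_0)\prod_{i<p}(1+144\lambda^2b_i). \tag{14}
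$$

It remains to bound $G(s_0)$.

- If $p=M-1$, then $L_s=0$ and $\varphi(s)=0$ for $s<s_0$. Thus $G(s_0)=s_0\le2\tau/\gamma$.
- If $p\le M-2$, we use $B(s)\le\tau/s$ and $A(s)\le2\lambda s\tau$. These give $\varphi\le3\lambda\tau$, and thus $G(s_0)\le4\lambda\tau s_0\le8\lambda\tau^2/\gamma$.

In either case, (14) bounds $\gamma$ by $1160\lambda^3$ times a product of at most $M$ factors. One or two of them equal $\tau$, and the others are $1+144\lambda^2b_i$ with $\sum_ib_i\le\tau$. The arithmetic–geometric mean inequality gives
$$
\gamma\le1160\lambda^3\Big(1+\frac{146\lambda^2\tau}{M}\Big)^M .
$$
This is (4) for $\kappa=M$, and Theorem 2 follows. ∎

## Change point with channels

Suppose that each step provides one use of a finite-dimensional channel, equal to $\mathcal N$ before the change and to $\mathcal M\ne\mathcal N$ afterwards. A detector of dimension $M$ applies a fixed operation that turns its memory into a channel input and a reference system of any size. It then applies a fixed instrument to the output and the reference, which raises the alarm or returns a state on $\mathbb C^M$.

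Let $\rho$ and $\sigma$ be the normalized Choi states of $\mathcal N$ and $\mathcal M$, and assume $\operatorname{supp}\sigma\subseteq\operatorname{supp}\rho$. Theorems 1 and 2 then hold as stated.

For achievability, send half of a maximally entangled state through the channel and run the detector for states. For optimality, $\sigma\le\lambda\rho$ says that $\lambda\mathcal N-\mathcal M$ is completely positive. The one-step map on $\mathcal H$ is obtained by composing the channel with fixed completely positive maps, so (5) holds. For equal supports, (6) follows in the same way. The proof of Theorem 2 uses nothing else about the source. Probes that are adapted to the memory, or entangled with it, can therefore improve the delay by at most a constant factor.

## Conclusions

For time-invariant detectors, one function $\ell_\kappa(\gamma)$ describes the optimal delay from a single qubit of memory up to the logarithmic regime. Coherence in the memory changes the power of $\gamma$ even when the data are classical. Coherent access to the data changes only the constant.

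We have not determined that constant. In particular, our bounds do not recover the coefficient $1/D(\sigma\|\rho)$ of [6] as $M\to\infty$. It would be interesting to find the exact first-order delay when $M/\log\gamma$ tends to a finite limit. The effects of noise in the memory, and of a free external clock, are also outside the present results.

---

# Supplemental Material

## A. Proof of Lemma 5

For $M=1$ the mean alarm time is $1/\varepsilon$, so assume $k\ge1$. We construct a bounded observable whose expectation increases at a steady rate until the alarm.

Let $\bar\Phi$ be the no-alarm branch of (1), averaged over $z$. Its adjoint is
$$
\bar\Phi^*(F)=F+\theta\bar z\,[a-a^\dagger,F]+\mathcal D(F),
$$
where
$$
\mathcal D(F)=4\theta^2aFa^\dagger+(4\theta^2+g)a^\dagger Fa+K_4FK_4-\tfrac12F .
$$
Put $J_j=\sqrt j\,(|j-1\rangle\langle j|+|j\rangle\langle j-1|)$ and $q=a+a^\dagger=\sum_{j=1}^kJ_j$. Let $\Delta_j$ and $c_j=\sqrt{1/2-\Delta_j}\ge1/2$ be the diagonal entries of $\Delta$ and $K_4$. Direct computation gives
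$$
\begin{gathered}
[a-a^\dagger,q]=2(\mathbb 1-M\Pi),\qquad[a-a^\dagger,\Pi]=J_k,\\
\mathcal D(\Pi)=4\theta^2k\,|k-1\rangle\langle k-1|-\Delta_k\Pi\ge-2\varepsilon\Pi .
\end{gathered}\tag{S1}
$$
It also gives $\mathcal D(q)=\sum_je_jJ_j$, with
$$
e_j=4\theta^2(j+1)\,\mathbf 1_{j<k}+(4\theta^2+g)(j-1)+c_{j-1}c_j-\tfrac12 .
$$
To estimate these coefficients, use
$$
c_{j-1}c_j-\tfrac12=-\tfrac12(\Delta_{j-1}+\Delta_j)-\tfrac12(c_j-c_{j-1})^2 .
$$

For $j<k$ we have $\Delta_j=4\theta^2(2j+1)+gj$, so $e_j=-g/2-(c_j-c_{j-1})^2/2$. Moreover $|c_j-c_{j-1}|\le|\Delta_j-\Delta_{j-1}|\le2g$. Hence $|e_j|\le g$, and
$$
\Big\|\sum_{j<k}e_jJ_j\Big\|\le2g\sqrt M=\theta\delta . \tag{S2}
$$

For $j=k$, both $\Delta_{k-1}$ and $\Delta_k$ are at least $(4\theta^2+g)(k-1)$, so $e_k\le0$. Also $e_k\ge c_{k-1}c_k-1/2\ge-2\varepsilon$.

We cancel this boundary term by choosing
$$
F=\operatorname{sgn}(\bar z)\,q+b\,\Pi,\qquad b=\frac{-e_k}{\theta|\bar z|}\in\Big[0,\frac{2\sqrt M}{\delta}\Big].
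$$
Then $\|F\|\le4\sqrt M/\delta$, and the two multiples of $J_k$ in $\bar\Phi^*(F)-F$ cancel. By (S1) and (S2),
$$
\bar\Phi^*(F)-F\ge(2\theta|\bar z|-\theta\delta)\mathbb 1-(2\theta M+2\varepsilon b)\Pi\ge\theta\delta\,\mathbb 1-\frac{6\sqrt M}{\delta}\,\varepsilon\Pi .
$$

Take the trace against $\bar\Phi^n(X)$ and sum over $0\le n<N$. The left side telescopes to at most $2\|F\|$. The terms $\varepsilon\operatorname{tr}\Pi\bar\Phi^n(X)$ are probabilities of disjoint alarm events, so their sum is at most one. Thus
$$
\theta\delta\sum_{n<N}\operatorname{tr}\bar\Phi^n(X)\le\frac{14\sqrt M}{\delta}.
$$
Letting $N\to\infty$ and substituting $\theta=\varepsilon/\sqrt M$ proves the lemma. ∎

## B. Proof of Lemma 6

Write $P=P_y$, $L=L_y$ and $\zeta=L\xi$. Since $YP=(Y-y)_++yP$, equations (5) and (12) give
$$
A(y)\le\lambda\,\|(Y-y)_+^{1/2}W\zeta\|_2^2+y\,\varphi(y). \tag{S3}
$$
By (7) and the choice $h=1/\tau$,
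$$
\|Y^{1/2}W\zeta\|_2^2-\|Y^{1/2}\zeta\|_2^2=h\,m(y)\le y .
$$
Substitute $Y=(Y-y)_++\int_0^yP_s\,ds$ and use $(Y-y)_+\zeta=0$. This yields
$$
\|(Y-y)_+^{1/2}W\zeta\|_2^2\le y+\int_0^y\big(\|P_s\zeta\|_2^2-\|P_sW\zeta\|_2^2\big)\,ds . \tag{S4}
$$
In words, upward motion past $y$ under $\rho$ must be compensated by downward flow across lower cuts. We bound that flow by the corresponding quantities under $\sigma$.

Fix $s<y$, so that $L_s\zeta=L_s\xi$ and $P_s\zeta=(P_s-P)\xi$. Identity (11), applied to $W$, $\zeta$ and $P_s$, shows that the integrand in (S4) equals
$$
\|P_sWL_s\xi\|_2^2+\|L_sW(P_s-P)\xi\|_2^2-2\operatorname{Re}\langle P_sW\zeta,\,P_sWL_s\xi\rangle . \tag{S5}
$$
By (6), the first term is at most $\lambda u(s)$. By (6) and $L_s\le L$, the second is at most $2\lambda(v(s)+v(y))$.

For the third term, decompose
$$
W\zeta=LW\xi+\eta,\qquad\eta=PWL\xi-LWP\xi .
$$
The projector $L$ commutes with $Y$ and $P_s$. The weighted Cauchy–Schwarz inequality and (6) therefore give
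$$
2|\langle P_sLW\xi,\,P_sWL_s\xi\rangle|\le2\,\|Y^{-1/2}P_sW\xi\|_2\,\|Y^{1/2}P_sWL_s\xi\|_2\le\lambda\varphi(s).
$$
The two summands of $\eta$ are orthogonal, so $\|\eta\|_2^2\le\lambda(u(y)+v(y))\le\lambda\varphi(y)$. Hence
$$
2|\langle P_s\eta,\,P_sWL_s\xi\rangle|\le\|\eta\|_2^2+\|P_sWL_s\xi\|_2^2\le\lambda\big(\varphi(y)+\varphi(s)\big).
$$

By (12), $u+v\le\varphi$ on all of $[0,1)$. Adding the estimates shows that (S5) is at most $\lambda(4\varphi(s)+3\varphi(y))$. Inserting this in (S4) and then (S3) gives
$$
A(y)\le\lambda y+4\lambda^2\int_0^y\varphi(s)\,ds+(3\lambda^2+1)\,y\varphi(y)\le4\lambda^2\big(G(y)+y\varphi(y)\big).\qquad∎
$$

## C. Classical memories: proof of Proposition 3

*Equal supports.* Under either state the memory is an absorbing Markov chain. The transition probabilities of the two chains differ by a factor of at most $\lambda$. Restrict to the $M'\le M$ states reachable from $X_0$, which are the same for both chains. If $\bar\tau<\infty$, each of them leads to the alarm.

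We use the tree formula for absorbing chains [12]. It states that the mean number of visits to $j$, starting from $i$, is $w_{ij}/w_*$. Here $w_*$ is the total weight of spanning trees directed toward the absorbing state $*$. The number $w_{ij}$ is the total weight of spanning forests with roots $*$ and $j$ in which $i$ leads to $j$. The weight of a tree or forest is the product of its transition probabilities.

The trees have $M'$ edges and the forests have $M'-1$. Comparing them edge by edge gives
$$
\gamma\le\mathbb E_\infty[T]\le\lambda^{2M'-1}\,\mathbb E_0[T]\le\lambda^{2M-1}\bar\tau .
$$
This is the change-point form of the Hellman–Cover obstruction [9].

*Unequal supports, lower bound.* Use the notation of the optimality proof with $h=1$. The operators $Y$ and $\omega$ are now diagonal, so $\langle P_sV\xi,P_sVL_s\xi\rangle=u(s)$. For $s\in I_i$, equations (11) and (10) give
$$
\tfrac12\le u(s)-v(s)\le\frac{A(s)}{s_{i+1}}\le\frac{2\lambda\,m(s)}{s_{i+1}} .
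$$
Hence $x_i\ge(t_i-1)/(4\lambda)$ for every $i$. Multiplying over the at most $M$ intervals yields $\gamma\le2(1+8\lambda\tau/M)^M$. This is (4) with $\kappa$ replaced by $M$.

*Unequal supports, upper bound.* Use a counter with values $0,\dots,M-1$, starting at zero. Reset it when a copy is found outside $\operatorname{supp}\sigma$, which has probability $w$ under $\rho$. Otherwise increase it with probability $\varepsilon\le w/2$, and raise the alarm when it would reach $M$. Then $\hat\tau\le M/\varepsilon$.

Under $\rho$, the probabilities $\pi_j$ of the counter values satisfy
$$
\pi_j(n+1)\le(1-w)\pi_j(n)+\varepsilon\,\pi_{j-1}(n)\qquad(j\ge1).
$$
By induction, $\pi_j(n)\le(\varepsilon/w)^j$. Equation (2) then gives $\bar T_{\rm FA}\ge(w/2\varepsilon)^M$. Take $\varepsilon=(w/2)\gamma^{-1/M}$, and reduce the number of levels when $M>\lceil\log\gamma\rceil$, as after (3). The result is $\hat\tau=O(\ell_M(\gamma))$. ∎

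## D. QUSUM with finite memory: proof of Corollary 4

Since $e^x-1\ge x^2/2$ for $x\ge0$, Theorem 2 gives
$$
K\log\gamma\ge c\,\ell_\kappa(\gamma)\ge\frac{c(\log\gamma)^2}{2\kappa}.
$$
As $\kappa\le2M$, we obtain $M\ge(c/4K)\log\gamma$.

For the upper bound we round the algorithm of [6]. Write $D=D(\sigma\|\rho)$, and choose $\epsilon>0$ with $(1-2\epsilon)DK>1$. By the Hiai–Petz theorem [13], there are a block length $l$ and a finite measurement on $l$ copies whose outcome distributions satisfy $D(p_\sigma\|p_\rho)\ge(1-\epsilon)lD$.

Round $\log(p_\sigma/p_\rho)$ down to a multiple of $\epsilon lD$, allowing the value $-\infty$, and call the result $Z'$. Then
$$
\mathbb E_{p_\rho}\big[e^{Z'}\big]\le1,\qquad\mathbb E_{p_\sigma}[Z']\ge(1-2\epsilon)lD .
$$
Starting from $S=0$, update $S\mapsto\max\{0,S+Z'\}$ after each block. Raise the alarm when $S\ge\log\gamma$.

Let $T_1$ be the first block at which the sum of the increments, without resets, reaches $\log\gamma$. The maximal inequality for nonnegative supermartingales gives $P_\infty(T_1<\infty)\le1/\gamma$. Lorden's Theorem 2 [2] states that, under this condition, the earliest of the tests started at every block has mean false alarm time at least $\gamma$ and worst-case delay at most $\mathbb E_0[T_1]$, both counted in blocks. That earliest test is exactly the recursion above.

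The increments are bounded above, so the overshoot is bounded. A change inside a block costs at most one further block. Wald's identity therefore gives
$$
\bar\tau\le\frac{\log\gamma}{(1-2\epsilon)D}+O(1)\le K\log\gamma
$$
for large $\gamma$.

The detector stores $S$, which has at most $1+\log\gamma/(\epsilon lD)$ values. It also stores the unfinished block together with its length, in a space of dimension $\sum_{i<l}d^i$. Its total dimension is $O(\log\gamma)$. ∎
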